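# On the Capacity of a Continually Trained Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron with $W$ weights can fit about $2W$ randomly labeled examples when it may revisit them freely. Hebb's rule sees each example once and fits about $W/(2\ln W)$. We determine how much of this classical gap is forced by learning sequentially. Over all algorithms with $W^{1+o(1)}$ bits of memory and a fixed number $p$ of passes, the capacity is

$$(1+o(1))\,\frac{W\,\ln^{(p+1)}W}{2\,\ln^{(p)}W},$$

where $\ln^{(p)}$ is the $p$-fold iterated logarithm. For $p\ge2$, raising the memory to $W^{1.99}$ bits leaves the formula unchanged. In particular, the best one-pass rule beats Hebb's by a factor of $\ln\ln W$. We also prove that $\log^*W\pm O(1)$ passes are necessary and sufficient to fit $\alpha W$ examples, for every fixed $\alpha\in(0,2)$. The proofs start from the principle that forgetting is controlled by the drift of the weights, and establish a converse to it for every learner with bounded memory.

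## 1 Introduction

A learning system that meets its data in sequence must write each new example into weights that already hold the old ones. The simplest measure of its success is the number of random examples that a single threshold unit classifies correctly at the end of training. Two answers have been known for decades. Suitable weights exist for up to about $2W$ examples (Cover, 1965; Gardner, 1988), and iterative algorithms find them by cycling through the data. The one-shot Hebbian rule stops at about $W/(2\ln W)$, by the calculation that McEliece et al. (1987) made for associative memories.

These results leave open whether the loss is a defect of Hebb's rule or a cost of sequential learning itself. Could a better rule, perhaps with auxiliary variables or a small replay buffer, reach linear capacity in one pass? If not, how many passes does it need? Counting bits does not decide this, because the labels occupy only $O(W)$ bits and so fit easily in memory. The space lower bounds we know for linear separation use specially constructed inputs.

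In this paper, we answer both questions. Our starting point is the analysis of wide networks by Guha and Lakshman (2024). They bound forgetting by treating the later drift of the weights as a perturbation of the earlier model, and they reduce it further by letting each stage of training write only to its own active rows. We use both ideas to design optimal learners.

Our main step is to reverse their perturbation bound. A learner with bounded memory cannot aim its later drift away from the examples it has passed, so the drift acts on them as Gaussian noise. An early example therefore needs a margin proportional to all the drift that follows it. Creating that margin adds to the drift suffered by still earlier examples. Solving this recursion gives the capacity, including its leading constant.

**Contributions.**

1. We prove that the one-pass capacity with nearly linear memory is $(1+o(1))W\ln\ln W/(2\ln W)$. The impossibility result places no restriction on computation or on the form of the update.
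2. We find the capacity for every fixed number of passes. Each additional pass adds one logarithm to the numerator and to the denominator.
3. We show that reaching any fixed fraction, less than one, of Cover's capacity takes $\log^*W\pm O(1)$ passes, with any memory between $W\ln^3W$ and $W^{2-\Omega(1)}$ bits.

## 2 Related Works

### 2.1 Continual Learning

Knoblauch et al. (2020) show that optimal continual learning requires perfect memory in the worst case. Chen et al. (2022) construct hypothesis classes for which memory must grow with the number of tasks, and give an improper learner that avoids this with logarithmically many passes. Evron et al. (2023) analyze a particular sequential method for separable linear classification. Guha and Lakshman (2024) assume a law for the drift and deduce upper bounds on forgetting. They do not study capacity or repeated passes, and we do not need their assumption.

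### 2.2 Storage Capacity

Lahiri and Ganguli (2013) and Benna and Fusi (2016) study the memory of synapses that have internal states and evolve separately; see Fusi (2021) for a survey. Our learners may couple all their variables arbitrarily. Storkey (1997) improves on Hebb's rule for Hopfield networks. That rule draws on a full $W\times W$ matrix, so it lies outside our memory range.

### 2.3 Learning with Bounded Memory

The closest lower bound is that of Dagan et al. (2019), who prove that finding a linear separator in a stream can require quadratic memory. Their instances are designed to be hard, and they do not give a capacity for random labels. Marsden et al. (2022) show that a short message cannot supply many robustly independent vectors nearly orthogonal to a random matrix. Our Lemma 4.2 is in the spirit of their argument and of presampling (Unruh, 2007).

We remove passes by round elimination (Miltersen et al., 1998), a method that also produces iterated logarithms for sparse set disjointness (Sağlam and Tardos, 2013). Repairing weak examples on fresh coordinates goes back to Kim and Roche (1998). To our knowledge, neither the capacity formula nor the $\log^*$ law was known.

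## 3 Preliminary

### 3.1 Notation

Let $\Lambda_0=W$ and $\Lambda_{j+1}=\ln\Lambda_j$, and let $\log^*W$ be the least $j$ with $\Lambda_j\le1$. Limits are taken as $W\to\infty$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_E$ for the orthogonal projection onto a subspace $E$, and $a_\pm=\max(\pm a,0)$. The letter $Z$ denotes a standard normal variable.

### 3.2 Problem Setup

There are $m$ independent inputs from $N(0,I_W)$, with independent uniform labels in $\{\pm1\}$. Let $x_t$ be the $t$th input multiplied by its label, and let $X$ be the matrix with rows $x_t$. Then $X$ is standard Gaussian and independent of the labels. A vector $v$ *fits* the data if every *score* $\langle x_t,v\rangle$ is positive.

A *$p$-pass, $S$-bit learner* reads the examples in order, $p$ times. It keeps a state of $S$ bits between examples. Each update is an arbitrary measurable function of the time, the state, the current example and a random seed. The output is a unit vector determined by the final state and the seed. The seed is independent of $X$ and is not charged to memory, so we may regard the labels as part of it.

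The *capacity* $m^*(W,p,S)$ is the largest $m$ for which some such learner fits the data with probability at least $1/2$. A learner for $m$ examples also handles fewer, by drawing the missing ones from its seed.

We track progress through the residual at margin $\kappa$,

$$\mathcal R_\kappa(v)=\frac1W\sum_{t=1}^m\big(\kappa-\langle x_t,v\rangle\big)_+^2 .$$

We call $\mathcal R_0$ the *loss*. A vector that fits the data has loss zero.

### 3.3 Training Setup

Our algorithms use two kinds of passes. The impossibility results apply to all learners.

The *first pass*, with parameter $g$, is the rule of Widrow and Hoff (1960) with a target that shrinks over time. Starting from $v_0=0$,

$$v_t=v_{t-1}+\frac{\kappa_t-\langle x_t,v_{t-1}\rangle}{W}\,x_t,\qquad \kappa_t^2=g\,e^{-gt/W}.\tag{1}$$

A *repair pass* at margin $\kappa$ freezes the current vector $v$ and activates a block of coordinates that has not been used. With $y_t$ the restriction of $x_t$ to this block, it accumulates

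$$u=\sum_{t=1}^m\big(\kappa-\langle x_t,v\rangle\big)_+\frac{y_t}{\|y_t\|^2}\tag{2}$$

and returns $v+u$. The final vector is normalized.

## 4 Theoretical Analysis

We first state the result and then outline its proof. Complete proofs are in Appendix A.

### 4.1 Main Theorem

**Theorem 4.1.** *Fix $p\ge1$ and $\theta\in[0,1)$, and let $W\ln^3W\le S\le W^{1+\theta+o(1)}$. If $p\ge2$ or $\theta=0$, then*

$$m^*(W,p,S)=(1+o(1))\,\frac{W\Lambda_{p+1}}{2\Lambda_p}.$$

*For $p=1$ and any $\theta\in[0,1)$,*

$$(1-o(1))\,\frac{W\ln\ln W}{2\ln W}\le m^*(W,1,S)\le\frac{1+o(1)}{1-\theta}\cdot\frac{W\ln\ln W}{2\ln W}.$$

Memory and repetition thus have very different returns. A buffer of $W^{0.99}$ examples at logarithmic precision, however they are selected and used, improves the one-pass capacity by at most a constant factor. A second pass improves it by a factor of $(\ln W)^{1-o(1)}$.

### 4.2 Proof Sketch

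The argument has four parts. We (1) show that later drift acts as noise, (2) add up the drift over one pass, (3) reduce several passes to one, and (4) match the resulting bound with the rules of Section 3.3.

#### 4.2.1 Drift as Noise

Fix a block $B$ of examples, with matrix $X_B$, and a number $L>0$. A *gross error* of $v$ is an index $t\in B$ with $\langle x_t,v\rangle\le-1$. For a subspace $E$, put $\rho=\|v-P_Ev\|$ and

$$F(v,E)=\sum_{t\in B}\Pr_Z\big(\langle x_t,P_Ev\rangle+\rho Z\le-1\big).$$

This is the expected number of gross errors if the part of $v$ outside $E$ acted as fresh noise. We call $v$ *lucky relative to $E$* if $F(v,E)\ge4L$ and yet $v$ has at most $L$ gross errors.

**Lemma 4.2.** *Let $\Pi$ be a random variable with at most $2^\Sigma$ values, and let $v$ be conditionally independent of $X_B$ given $\Pi$. Let $E_0$ be a fixed subspace. From $X_B$, $\Pi$ and independent randomness one can construct a subspace $E\supseteq E_0$ such that*

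$$\dim E\le\dim E_0+2\Sigma/L+2,\qquad\Pr(v\text{ is lucky relative to }E)\le2e^{-L/2}.$$

We think of $E$ as the directions to which the learner has committed, and of $\rho$ as the drift still to come. This gives drift a meaning even for a learner that maintains no weight vector.

#### 4.2.2 Accumulated Drift over One Pass

To have loss $e^{-\Lambda}$ after a drift $\rho$, most examples need a margin of about $\rho\sqrt{2\Lambda}$. Giving this margin to $b$ examples uses a squared drift of about $2\Lambda\rho^2b/W$. Going backward through the stream, $\rho^2$ therefore grows by a factor of about $e^{2\Lambda m/W}$. It is at least $1/\Lambda$ shortly before the end, and it can never exceed $1$.

**Lemma 4.3.** *Fix $\eta,\zeta>0$. Suppose $\Lambda\to\infty$, $S\ge W$, $Se^\Lambda\le W^{2-\zeta}$ and $m\ge(1+\eta)W\ln\Lambda/(2\Lambda)$. For large $W$, every one-pass, $S$-bit learner satisfies*

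$$\Pr\big(\mathcal R_0(v)\le e^{-\Lambda}\big)\le\exp\big(-We^{-\Lambda}/3\big).$$

#### 4.2.3 Removing a Pass

The examples at the start of the last pass are never seen again. If the loss is small, the output must therefore lie near a small subspace that can be computed before the rest of that pass. We skip the pass and guess a point of this subspace.

**Lemma 4.4.** *There are absolute constants $C_1\ge1$ and $\epsilon_*>0$ with the following property. Let $q\ge1$, $0<\epsilon\le\epsilon_*$ and $\sqrt\epsilon\,W\le b<m\le2W$. Suppose a $q$-pass, $S$-bit learner for $m$ examples has loss at most $\epsilon$ with probability at least $\delta$. Then some $(q-1)$-pass, $2qS$-bit learner for $m-b$ examples has loss at most $\frac{C_1W}{b\ln(1/\epsilon)}$ with probability at least*

$$\big(\delta-3e^{-\epsilon W/2}\big)\,(\epsilon/3)^{4qS/(\epsilon W)+3}.$$

Guessing makes the success probability tiny, but it remains far above the bound in Lemma 4.3.

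#### 4.2.4 Matching Learners

Rule (1) follows the recursion of Section 4.2.2 almost with equality.

**Lemma 4.5.** *Fix $\eta\in(0,1/2)$. Suppose $\Lambda\to\infty$, $\Lambda\le2\ln W$ and $m\le(1-2\eta)W\ln\Lambda/(2\Lambda)$. With $g=2(1+\eta)\Lambda$, rule (1) gives $\mathcal R_1(v_m)\le e^{-(1+\eta/2)\Lambda}$ with probability $1-o(1)$.*

A small residual can be repaired with a small drift, and a small drift disturbs exponentially few examples.

**Lemma 4.6.** *Let $m\le2W$, $W^{-1/2}\le\beta\le1$ and $\epsilon\le\beta^4/256$. Consider a repair pass on at least $\beta W$ coordinates, applied to a vector $v$ that depends only on the other columns of $X$ and is supported on them. Put $\epsilon'=\exp(-\beta^4/(256\epsilon))$. Given $\mathcal R_\kappa(v)\le\epsilon$, we have $\mathcal R_{\kappa-\beta}(v+u)\le\epsilon'$ except with probability $\epsilon'+O(1/W)$.*

### 4.3 Extension to Linear Capacity

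The same lemmas apply when the number of passes grows.

**Theorem 4.7.** *Fix $\alpha\in(0,2)$ and $\theta\in[0,1)$, and let $W\ln^3W\le S\le W^{1+\theta+o(1)}$. The least $p$ with $m^*(W,p,S)\ge\lfloor\alpha W\rfloor$ equals $\log^*W+O_{\alpha,\theta}(1)$.*

For comparison, the standard analysis of gradient descent on the least squares problem $Xv=\mathbf 1$ gives $O(\ln W)$ passes when $\alpha<1$. For $\alpha>2$, with high probability no fitting vector exists (Cover, 1965).

## 5 Discussion

Most of the gap between Hebb's and Cover's capacities is a cost of seeing the data once. A better one-pass rule with nearly linear memory recovers a factor of $\ln\ln W$ and no more. A few repetitions recover far more than a large buffer does, although no fixed number of them gives linear capacity. Lemma 4.2 uses little about classification and may apply to other problems with random linear constraints.

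**Limitations.** For one pass and $\theta>0$, our two bounds differ by the factor $1/(1-\theta)$, and we do not know which is correct. The results concern Gaussian inputs read in a fixed order. The output must be a linear classifier, since a hash table could otherwise store the labels. Finally, the statements are asymptotic and iterated logarithms grow very slowly. We make no numerical claim at practical widths and report no experiments.

## Impact Statement

This work is mathematical, and we foresee no direct societal risk from it.

## References

- Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
- Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.
- Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
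- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Evron, I., et al. Continual learning in linear classification on separable data. *ICML*, 2023.
- Fusi, S. Memory capacity of neural network models. arXiv:2108.07839, 2021.
- Gardner, E. The space of interactions in neural network models. *J. Phys. A*, 1988.
- Guha, E. and Lakshman, V. On the diminishing returns of width for continual learning. *ICML*, 2024.
- Kim, J. H. and Roche, J. R. Covering cubes by random half cubes, with applications to binary neural networks. *JCSS*, 1998.
- Knoblauch, J., Husain, H., and Diethe, T. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.
- Lahiri, S. and Ganguli, S. A memory frontier for complex synapses. *NIPS*, 2013.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
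- McEliece, R., Posner, E., Rodemich, E., and Venkatesh, S. The capacity of the Hopfield associative memory. *IEEE Trans. Information Theory*, 1987.
- Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- Sağlam, M. and Tardos, G. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.
- Shcherbina, M. and Tirozzi, B. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 2003.
- Stojnic, M. Another look at the Gardner problem. arXiv preprint, 2013.
- Storkey, A. Increasing the capacity of a Hopfield network without sacrificing functionality. *ICANN*, 1997.
- Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.
- Widrow, B. and Hoff, M. E. Adaptive switching circuits. *IRE WESCON Convention Record*, 1960.

## A Theoretical Analysis

We use two standard facts about Gaussian matrices.

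**(G1)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+s$, except with probability $e^{-s^2/2}$. In particular, if $m\le2W$, then $\|X\|\le4\sqrt W$ except with probability $e^{-W/2}$.

**(G2)** There is an absolute $c>0$ such that the following holds. If $Y$ is an $n\times W$ standard Gaussian matrix and $E$ is a fixed subspace with $\dim E\le cn$, then except with probability $O(e^{-cn})$,

$$\|(Yv)_-\|\ge\tfrac14\sqrt n\,\|v\|\qquad\text{for all }v\in E.$$

To see (G2), recall that $\mathbb EZ_-^2=1/2$. A fixed unit vector therefore has $\|(Yv)_-\|\ge\sqrt n/2$ except with probability $e^{-\Omega(n)}$. Take a union bound over a $1/12$-net of the unit sphere of $E$, and extend to the sphere using $\|YP_E\|\le3\sqrt n$.

In the impossibility proofs we may fix the seed of the given learner, by averaging.

### A.1 Proof of Lemma 4.2

First fix vectors $v^1,\dots,v^r$ and set $H_i=E_0+\operatorname{span}(v^1,\dots,v^i)$. Whether $v^i$ is lucky relative to $H_{i-1}$ is determined by $X_BP_{H_i}$.

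Condition on $X_BP_{H_{i-1}}$. This determines $F=F(v^i,H_{i-1})$, and the number of gross errors of $v^i$ is now a sum of independent indicators with mean $F$. If $F\ge4L$, the Chernoff bound shows that this number is at most $L$ with probability at most $e^{-9F/32}\le e^{-L}$. Hence

$$\Pr_{X_B}\big(v^i\text{ is lucky relative to }H_{i-1}\text{ for all }i\le r\big)\le e^{-rL}.\tag{3}$$

Let $\mu_\pi$ be the law of $v$ given $\Pi=\pi$, and put $r=\lceil2\Sigma/L\rceil+1$. For each $\pi$, run the following procedure on $X_B$, starting from $H=E_0$:

- If the vectors that are lucky relative to $H$ have $\mu_\pi$-measure at most $e^{-L/2}$, stop.
- Otherwise draw a vector from $\mu_\pi$ conditioned on being lucky, add it to the span $H$, and repeat.
- Abort once $r$ vectors have been added.

Each draw has density at most $e^{L/2}$ with respect to $\mu_\pi$ and is supported on lucky vectors. Integrating (3) against $\mu_\pi^{\otimes r}$ shows that the procedure for $\pi$ aborts with probability at most $e^{rL/2}e^{-rL}$. The probability that any procedure aborts is thus at most $2^\Sigma e^{-rL/2}\le e^{-L/2}$.

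Let $E$ be the final subspace of the procedure for $\pi=\Pi$. Given $X_B$, $\Pi$ and the auxiliary randomness, $v$ has law $\mu_\Pi$. If this procedure did not abort, $v$ is therefore lucky with conditional probability at most $e^{-L/2}$. ∎

### A.2 Proof of Lemma 4.3

Moving surplus examples into the seed can only reduce the loss, so assume $m=\lceil(1+\eta)W\ln\Lambda/(2\Lambda)\rceil$. Fix $\tau\in(0,1)$ with $(1-\tau)^3(1+\eta)>1$, and put

$$k=\lceil\Lambda\rceil,\qquad b=\lfloor(1-\tau)m/k\rfloor,\qquad L=We^{-\Lambda},\qquad\gamma=\sqrt{2(1-\tau)\Lambda}.$$

The hypotheses give $\Lambda\le\ln W$ and $L\ge W^\zeta$. Moreover $b\asymp W\ln\Lambda/\Lambda^2$, so $L=o(b)$ and $\gamma^2b/W\to0$. Split the stream into blocks $X_1,\dots,X_k$ of $b$ rows each, followed by a tail $Y$ of $n\ge\tau m$ rows.

**The subspaces.** Let $E_0=\{0\}$. Having built $E_{j-1}$, condition on it and on the earlier blocks, and apply Lemma 4.2 to $X_j$ with $\Pi$ the state after block $j$. This is allowed because the output is a function of that state and of later examples.

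We obtain nested subspaces $E_j$, each independent of the examples after block $j$, with

$$\dim E_k\le k(2S/L+2)\le W^{1-\zeta+o(1)}=o(b).$$

Write $P_j=P_{E_j}$ and $\rho_j=\|v-P_jv\|$, so that $1=\rho_0\ge\dots\ge\rho_k$.

By Lemma 4.2, (G1) and (G2), the following hold except with probability $2ke^{-L/2}+O(k)e^{-\Omega(b)}\le e^{-L/3}$:

- For every $j$, the output $v$ is not lucky on block $j$ relative to $E_j$.
- For every $j$, $\|X_jP_{j-1}\|\le3\sqrt b$ and $\|X_j\|\le\sqrt W+2\sqrt b=(1+o(1))\sqrt W$.
- $\|Y\|\le4\sqrt W$, and the conclusion of (G2) holds for $Y$ and $E_k$.

We show that these events are incompatible with $\mathcal R_0(v)\le e^{-\Lambda}$. Suppose that all of them hold together with this bound, which reads $\|(Xv)_-\|^2\le L$.

**The tail forces some drift.** We have

$$\tfrac14\sqrt n\,(1-\rho_k)\le\|(YP_kv)_-\|\le\sqrt L+4\sqrt W\rho_k .$$

Since $L=o(n)$, this gives $\rho_k^2=\Omega(n/W)=\Omega(\ln\Lambda/\Lambda)$. In particular $\rho_k^2\ge1/\Lambda$, and $\gamma\rho_j\to\infty$ uniformly in $j$.

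**Drift forces margin.** Block $j$ has at most $L$ gross errors and $v$ is not lucky, so $F(v,E_j)<4L$. Every example of the block with $\langle x_t,P_jv\rangle\le\gamma\rho_j-1$ contributes at least $\Pr(Z\le-\gamma)\ge e^{-(1-\tau/2)\Lambda}$ to $F(v,E_j)$. There are thus at most $4We^{-\tau\Lambda/2}=o(b)$ such examples, and

$$\|X_jP_jv\|\ge(1-o(1))\sqrt b\,\gamma\rho_j .$$

**Margin forces more drift.** The subspaces are nested, so $\|P_jv-P_{j-1}v\|^2=\rho_{j-1}^2-\rho_j^2$. Therefore

$$\|X_jP_jv\|\le3\sqrt b+(1+o(1))\sqrt{W(\rho_{j-1}^2-\rho_j^2)}.$$

Comparing the last two displays and using $\gamma\rho_j\to\infty$ gives, uniformly in $j$,

$$\rho_{j-1}^2\ge\rho_j^2\Big(1+(1-o(1))\frac{\gamma^2b}{W}\Big).$$

We multiply these inequalities and use $\gamma^2b/W\to0$. For large $W$,

$$1=\rho_0^2\ge\frac1\Lambda\exp\Big((1-o(1))\frac{\gamma^2kb}{W}\Big)\ge\Lambda^{(1-\tau)^3(1+\eta)-1}>1,$$

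a contradiction. ∎

### A.3 Proof of Lemma 4.4

Let $B$ consist of the first $b$ examples, and let $X'$ hold the others. Let $\Pi$ list the states on entering and on leaving $B$ in each of the $q$ passes. It has at most $2^{2qS}$ values.

Each event $\{\Pi=\pi\}$ is the intersection of a condition on $X_B$ and a condition on $X'$. Hence $X_B$ and $X'$ are independent given $\Pi$. The output $v$ is a function of $\Pi$ and $X'$. We can therefore apply Lemma 4.2, with $L=\epsilon W$ and with $E_0$ a fixed line. It gives a subspace $E$ with

$$1\le\dim E\le d:=4qS/(\epsilon W)+3.$$

With probability at least $\delta-3e^{-\epsilon W/2}$, the loss is at most $\epsilon$, $v$ is not lucky, and $\|X\|\le4\sqrt W$. Work on this event. There are at most $L$ gross errors, so $F(v,E)<4\epsilon W$.

Since $\|X_BP_Ev\|^2\le16W$, at least half of the examples in $B$ satisfy

$$\langle x_t,P_Ev\rangle+1\le\sqrt{32W/b}+1\le8\sqrt{W/b}.$$

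Let $\rho=\|v-P_Ev\|$. If $\rho>0$, it follows that

$$\Pr\Big(Z\le-\frac{8\sqrt{W/b}}{\rho}\Big)<\frac{8\epsilon W}{b}\le8\sqrt\epsilon .$$

For $\epsilon_*$ small enough, $\Pr(Z\le-a)<8\sqrt\epsilon$ implies $a^2\ge\frac12\ln(1/\epsilon)$. Thus in all cases

$$\rho^2\le\frac{128\,W}{b\ln(1/\epsilon)}.$$

Some unit vector of $E$ lies within $2\rho$ of $v$. Draw $v'$ uniformly from the unit sphere of $E$. This sphere is covered by at most $(3/\epsilon)^d$ caps of radius $\epsilon$, so $\|v'-v\|\le2\rho+\epsilon$ with conditional probability at least $(\epsilon/3)^d$. In that case

$$\sqrt{\mathcal R_0(v')}\le\sqrt\epsilon+4(2\rho+\epsilon).$$

As $b\le2W$, this is the claimed bound on the loss for a suitable $C_1$.

It remains to produce $v'$ with $q-1$ passes over $X'$. The new learner draws $X_B$ from its seed. It simulates the first $q-1$ passes and records the boundary states, which takes at most $2qS$ bits. Its output map simulates the reading of $B$ in pass $q$, which completes $\Pi$. It then constructs $E$ and draws $v'$. ∎

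**Repeated use.** Let $S\le W^{1+\theta+o(1)}$ and $\zeta=(1-\theta)/4$. Start from $\delta=1/2$ and $q\le\log^*W$, and apply the lemma at most $q$ times, always with $\epsilon\ge W^{-\zeta}$. The memory stays below $W^{2-4\zeta+o(1)}$. Each guessing factor is at least $\exp(-W^{1-3\zeta+o(1)})$. Each subtracted term is at most $3\exp(-W^{1-\zeta}/2)$, which is negligible in comparison. Hence

$$\text{every resulting learner meets its loss bound with probability at least }\exp(-W^{1-2\zeta}).\tag{4}$$

### A.4 Proof of Lemma 4.5

We have $gm/W\le(1-\eta)\ln\Lambda$. Hence, for $0\le t\le m$,

$$\Lambda^\eta\le\kappa_t^2\le g,\qquad\frac1W\sum_{s>t}\kappa_s^2\le\frac{\kappa_t^2}{g}.\tag{5}$$

Expanding (1) gives

$$\mathbb E\big[\|v_t\|^2\mid x_1,\dots,x_{t-1}\big]=\Big(1-\frac1W+\frac2{W^2}\Big)\|v_{t-1}\|^2+\frac{\kappa_t^2}{W}.$$

So $\|v_t\|^2+\sum_{s>t}\kappa_s^2/W$ is a nonnegative supermartingale that starts at most at $1$. By the maximal inequality and Gaussian tail bounds, the following event $\mathcal G$ has probability $1-o(1)$: for all $t\le m$,

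$$\|v_t\|^2\le\ln\Lambda,\qquad\big|\|x_t\|^2-W\big|\le W^{2/3},\qquad|\langle x_t,v_{t-1}\rangle|\le\ln W.$$

On $\mathcal G$, rule (1) gives $\langle x_t,v_t\rangle=\kappa_t+o(1)$.

Fix $t$ and write $z_s=\langle x_t,v_s\rangle$. For $s>t$ we have $z_s=(1-1/W)z_{s-1}+\xi_s$, where

$$\xi_s=\frac{(\kappa_s-\langle x_s,v_{s-1}\rangle)\langle x_s,x_t\rangle+z_{s-1}}{W}.$$

Given the past, $\xi_s$ is a centered polynomial of degree at most two in the Gaussian vector $x_s$. Its variance is at most $(\kappa_s^2+2\|v_{s-1}\|^2)\|x_t\|^2/W^2$.

Let $\tilde\xi_s=\xi_s$ if $\|v_{s-1}\|^2\le\ln\Lambda$ and $\|x_t\|^2\le W+W^{2/3}$, and let $\tilde\xi_s=0$ otherwise. By (5), its conditional variance is at most $\sigma_s^2=(1+o(1))\kappa_s^2/W$. All $o(1)$ terms here are uniform in $s$ and $t$. Since $m=o(W)$, on $\mathcal G$ we have

$$z_m=(1-o(1))\kappa_t+M,\qquad M=\sum_{s=t+1}^m(1-1/W)^{m-s}\tilde\xi_s.$$

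Take $\lambda=g/\kappa_t\ge1$, so that $\lambda\sigma_s\le2g/\sqrt W\to0$. By Gaussian hypercontractivity, the conditional $j$th absolute moment of $\tilde\xi_s$ is at most $(j\sigma_s)^j$. Thus, for $|a|\le\lambda$,

$$\mathbb E\big[e^{a\tilde\xi_s}\mid\text{past}\big]\le1+\frac{\lambda^2\sigma_s^2}2+\sum_{j\ge3}(e\lambda\sigma_s)^j\le\exp\Big((1+o(1))\frac{\lambda^2\sigma_s^2}{2}\Big).$$

With (5), this yields $\mathbb Ee^{-\lambda M}\le e^{(1+o(1))g/2}$. We have $y_+^2\le e^{\lambda y}$ for all real $y$, and $\kappa_t\to\infty$. Therefore

$$\mathbb E\big[(1-z_m)_+^2\mathbf 1_{\mathcal G}\big]\le e^{-(1-o(1))g}\,\mathbb Ee^{-\lambda M}\le e^{-(1+\eta-o(1))\Lambda}.$$

Sum over $t$, divide by $W$, and apply Markov's inequality. ∎

### A.5 Proof of Lemma 4.6

Condition on the other columns. The numbers $a_t=(\kappa-\langle x_t,v\rangle)_+$ are then fixed, with $\|a\|^2\le\epsilon W$. Let $u_{-t}$ be the sum (2) without its $t$th term. It is independent of $y_t$, and

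$$\langle x_t,v+u\rangle=\langle x_t,v\rangle+a_t+\langle y_t,u_{-t}\rangle\ge\kappa+\langle y_t,u_{-t}\rangle .$$

Let $\mathcal G$ be the event that the matrix with rows $y_t$ has norm at most $4\sqrt W$ and that $\|y_t\|^2\ge\beta W/2$ for all $t$. It fails with probability $O(1/W)$. On $\mathcal G$, every $t$ satisfies

$$\|u_{-t}\|^2\le V:=64\epsilon/\beta^2\le1.$$

Bound $\mathbf 1_{\mathcal G}$ by $\mathbf 1\{\|u_{-t}\|^2\le V\}$ in the $t$th term and integrate over $y_t$. This gives

$$\mathbb E\big[\mathcal R_{\kappa-\beta}(v+u)\mathbf 1_{\mathcal G}\big]\le\frac mW\,\mathbb E\big(\sqrt VZ-\beta\big)_+^2\le Ve^{-\beta^2/(2V)}\le(\epsilon')^2 .$$

Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 4.1

**Achievability.** Fix small $\eta,\beta>0$ with $p\beta\le1/2$. Reserve $p-1$ blocks of $\lceil\beta W\rceil$ coordinates. Run (1) on the remaining $W'$ coordinates, with $W'$ in place of $W$ and $\Lambda=\Lambda_p$.

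If $m\le(1-2\eta)W'\Lambda_{p+1}/(2\Lambda_p)$, Lemma 4.5 gives

$$\mathcal R_1\le\Lambda_{p-1}^{-1-\eta/2}=o(1/\Lambda_{p-1})$$

with probability $1-o(1)$. By Lemma 4.6, a repair pass turns a residual $o(1/\Lambda_j)$ into a residual $o(1/\Lambda_{j-1})$ with probability $1-o(1)$, and it lowers the margin by $\beta$.

After $p-1$ repairs, the residual is $o(1/W)$ at a margin of at least $1/2$. Every score is then at least $1/4$. Since $\eta$ and $\beta$ were arbitrary, this gives the stated number of examples.

**Memory.** The learner stores $O(W)$ real numbers. On the events used above, each update (1) is nonexpansive in $v_{t-1}$, and each later pass is a $W^{O(1)}$-Lipschitz function of the current vector. Over $O(\log^*W)$ passes, the stored numbers are thus bounded by $W^{O(\log^*W)}$, and rounding errors are amplified by at most this factor. Keeping $O(\ln^2W)$ bits per number changes the final scores by $o(1)$. So $W\ln^3W$ bits suffice.

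**Impossibility for $p=1$.** Apply Lemma 4.3 with $\Lambda=(1-\theta-2\zeta)\ln W$, and let $\eta$ and $\zeta$ be arbitrarily small.

**Impossibility for $p\ge2$.** Fix $\eta>0$. Suppose that a learner fits $m=\lceil(1+2\eta)W\Lambda_{p+1}/(2\Lambda_p)\rceil$ examples with probability at least $1/2$. Let $\zeta=(1-\theta)/4$ and $b=\lceil W/\Lambda_p\rceil=o(m)$, and define

$$\epsilon_0=W^{-\zeta},\qquad\epsilon_{j+1}=\frac{C_1W}{b\ln(1/\epsilon_j)}.$$

By induction, for $1\le j\le p-1$,

$$\epsilon_j\asymp\Lambda_p/\Lambda_j,\qquad\ln(1/\epsilon_j)=(1+o(1))\Lambda_{j+1}.$$

Thus $W^{-\zeta}\le\epsilon_j\le\epsilon_*$ and $b\ge\sqrt{\epsilon_j}\,W$ for $0\le j\le p-1$, and Lemma 4.4 can be applied $p-1$ times.

Put $\Lambda=\ln(1/\epsilon_{p-1})=(1+o(1))\Lambda_p$. We obtain a one-pass learner with $W^{2-4\zeta+o(1)}$ bits for

$$m-(p-1)b\ge(1+\eta)\frac{W\ln\Lambda}{2\Lambda}$$

examples. By (4), its loss is at most $e^{-\Lambda}$ with probability at least $\exp(-W^{1-2\zeta})$. But $e^\Lambda=W^{o(1)}$, so Lemma 4.3 bounds this probability by $\exp(-W^{1-o(1)})$. This is a contradiction for large $W$. ∎

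### A.7 Proof of Theorem 4.7

Let $m=\lfloor\alpha W\rfloor$.

**Achievability.** We use Gardner's formula for nonnegative margins (Shcherbina and Tirozzi, 2003; Stojnic, 2013). It states that if $\kappa\ge0$ and $m/n\to\alpha'<1/\mathbb E(Z+\kappa)_+^2$, then with probability $1-o(1)$ some unit vector has score at least $\kappa$ on all of $m$ independent standard Gaussian examples in $\mathbb R^n$. The threshold tends to $2$ as $\kappa\to0$.

Fix $\tau\in(0,1)$ with $\alpha/(1-\tau)<2$. By Gardner's formula, with probability $1-o(1)$ there is a vector $v^*$ supported on the first $\lceil(1-\tau)W\rceil$ coordinates with $\mathcal R_1(v^*)=0$ and $\|v^*\|=O_\alpha(1)$.

By (G1), the convex function $\mathcal R_1$ has a $32$-Lipschitz gradient with probability $1-o(1)$. Gradient descent on these coordinates, started at zero with step $1/32$, then reaches $\mathcal R_1\le16\|v^*\|^2/T$ after $T$ steps. Each step takes one pass. So for any constant $h_0$, a constant number of passes gives $\mathcal R_1\le1/h_0$.

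Now run repair passes $j=1,\dots,\log^*W$ on disjoint fresh blocks of size $\lceil\beta_jW\rceil$, where $\beta_j=\tau2^{-j-1}$. These blocks fit in the unused coordinates, and the margin stays at least $1/2$. By Lemma 4.6, the successive residuals are at most $1/h_j$, where

$$h_j=\exp\big(\beta_j^4h_{j-1}/256\big).$$

Choose $h_0$ with $\beta_1^4\sqrt{h_0}\ge512$. Induction gives $\beta_j^4\sqrt{h_{j-1}}\ge512$ and $\sqrt{h_j}\ge\exp\sqrt{h_{j-1}}$ for all $j$. The last residual is therefore at most $W^{-2}$, so every score is at least $1/4$. The total failure probability is at most $\sum_j1/h_j+o(1)<1/2$. The rounding argument of Section A.6 applies unchanged.

**Impossibility.** Put $A=8C_1/\alpha$. Choose a constant $h_0>\max(2A,\,64/\alpha,\,1/\epsilon_*)$, and now define

$$h_q=\exp\big(A2^qh_{q-1}\big),\qquad b_q=\lceil2^{-q-2}m\rceil .$$

By induction $h_{q-1}\ge A2^q$. Hence $3h_q^2\le\exp(3h_{q-1}^2)$, and so $\log^*h_q\le q+O_\alpha(1)$. There is thus a constant $C$ such that $p\le\log^*W-C$ implies $h_p\le\ln W$.

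Suppose that a learner with such a $p$ fits the data with probability at least $1/2$. Whenever it does, its loss is at most $1/h_p$. We have

$$C_1W/b_q\le A2^q\le\sqrt{h_q}.$$

So Lemma 4.4 applies with $\epsilon=1/h_q$ and $b=b_q$. It turns $q$ passes and loss $1/h_q$ into $q-1$ passes and loss $1/h_{q-1}$.

Apply it for $q=p,\dots,1$. This removes at most $m/4+p\le m/2$ examples and leaves a learner whose output is independent of the remaining ones. By (4), its loss is at most $1/h_0<\alpha/64$ with probability $e^{-o(W)}$. By (G2), applied to the line through the output, the loss is at least $m/(32W)\ge\alpha/64$ except with probability $e^{-\Omega(W)}$. This is a contradiction for large $W$. ∎
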